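# Identifying a Self-Exciting Functional Coefficients Network Autoregressive Model from One Node and Its Network Average

Claude

*Autonomous unpublished manuscript*

*Abstract:* The paper studies the Functional Coefficients Network Autoregressive (FCNAR) model when only two series are recorded: the response of one node and the weighted average of its neighbors. We consider the one-lag self-exciting model on a connected undirected network, with independent errors that have unknown positive densities, equal variances and finite fourth moments. The coefficient functions are continuous, their limits at $\pm\infty$ satisfy an explicit nondegeneracy condition, and the network effects are positive with two different limits. Within this class, the law of the two series determines the number of nodes and the entire graph. If the coefficient functions are constant near $\pm\infty$, as bounded splines are, it also determines every weight and every coefficient function, up to the labels of the nodes. No graph is excluded, and the nodes may be identical. A strongly consistent estimator is given for compact families of stable models.

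## 1. Introduction

Functional coefficient autoregressions (Chen and Tsay, 1993) describe nonlinear dynamics by letting the autoregressive coefficients vary with a threshold variable. Network autoregressions (Zhu et al., 2017) describe many related series by regressing each on its own past and on the past of its neighbors. Yin, Safikhani and Michailidis (2024) combined the two ideas in the FCNAR model. With one lag, and with each node's last value as its threshold variable, the model reads

$$X_{i,t+1}=a_i(X_{i,t})X_{i,t}+b_i(X_{i,t})\,w_i^T\mathbb X_t+\epsilon_{i,t+1},\qquad i=0,\dots,n,\quad t\ge0, \tag{1.1}$$

where $w_i^T$ is row $i$ of the weight matrix $W$. They obtain $a_i$ and $b_i$ from the two series $(X_{i,t},w_i^T\mathbb X_t)$, with $W$ known and every node observed.

In applications, much of the network is often unobserved: an epidemic does not stop at the border of the state whose counties are studied. Hence, we fix one node, labeled $0$, and ask what its two series

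$$Y_t:=X_{0,t},\qquad M_t:=w_0^T\mathbb X_t$$

reveal about the other nodes. Under Assumptions 1–5 below, the answer is that *they determine the whole model*. The main restrictions are that the network is connected and undirected, that the coefficient functions are constant near $\pm\infty$ with nondegenerate values, and that each $b_j$ is positive with $b_j(-\infty)\ne b_j(+\infty)$.

For linear vector autoregressions with non-Gaussian errors, Geiger et al. (2015) generically identify the observed block of the transition matrix when there are no more hidden than observed series. Recent results for nonlinear state space models require the observation map to be injective, at least in a weak sense (Balsells-Rodas et al., 2026; Tolle et al., 2026). Here, an unknown number of hidden series is seen through one linear combination.

A second line of work treats noise-free networks with known inputs. Albertini and Sontag (1993) identify generic recurrent networks with a known activation function. Vizuete and Hendrickx (2023) identify unknown edge functions on a known acyclic graph, all of whose nodes are excited. Closest to our question, Vanelli and Hendrickx (2024) show that one excited and one measured node suffice for generic local identifiability of the weights of a strongly connected static network, when the graph and the nonlinearities are known.

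Our results are global, and the graph, its size, the functions and the error laws are all unknown. They also cover identical nodes on symmetric graphs. In that case identification can fail both for the linear model and for the noise-free nonlinear model (Remark 2), so the proof has to use the noise and the nonlinearity together. The mechanism is that a large shock reaching node $j$ is multiplied by the random number $b_j(X_{j,t})$, which separates nodes that no input could separate.

Section 2 states the identifiability results, Section 3 addresses estimation, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

**Notation.** Nodes $1,\dots,n$ are called hidden. We write $Z_t:=(X_{1,t},\dots,X_{n,t})^T$ and $c:=(w_{01},\dots,w_{0n})^T$, so that $M_t=c^TZ_t$. The graph distance from $0$ to $j$ is $\ell_j$, and the nodes at distance $\ell$ form *layer* $\ell$. Primes always refer to a second model. Open sets are understood to be nonempty.

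## 2. Identifiability of the FCNAR Model from Two Series

We start with the assumptions.

**Assumption 1.** We have $n\ge1$, and $W$ has nonnegative entries, zero diagonal and unit row sums. Further, $w_{ij}>0$ if and only if $w_{ji}>0$, and the resulting graph is connected.

**Assumption 2.** The errors are independent over $i$ and $t$, and independent of $\mathbb X_0$. For each $i$ they are identically distributed, with an everywhere positive density, mean zero, variance $\sigma^2$ and finite fourth moment.

**Assumption 3.** All $a_i,b_i$ are continuous, with finite limits $a_i^\pm,b_i^\pm$ at $\pm\infty$. For $j\ge1$, $\inf b_j>0$ and $b_j^+\neq b_j^-$.

For $s\in\{+,-\}^n$, let $A_s:=\operatorname{diag}(a_j^{s_j})$ and $B_s:=\operatorname{diag}(b_j^{s_j})$, and define

$$H_s:=A_s+B_s\,(w_{jk})_{j,k\ge1},\qquad g_s:=B_s\,(w_{j0})_{j\ge1}.$$

The subscripts $+$ and $-$ denote the two constant sign vectors.

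**Assumption 4.** For every $s$, the principal minors of $H_s$ are nonzero, and the vectors $H_s^{-1}g_s$ and $c^TH_s^{-1}$ have no zero entry. Further, $H_+-H_-$ is invertible.

**Assumption 5.** For some $K$ and all $j\ge1$, the functions $a_j,b_j$ are constant on $(-\infty,-K]$ and on $[K,\infty)$.

Every bounded spline with finitely many knots satisfies Assumption 5. The next result shows that Assumption 4 excludes no network and requires no heterogeneity among the nodes.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold, and that $a_j^+$ and $a_j^-$ are positive and different for each $j\ge1$. If all $b_j$ are multiplied by $\lambda>0$, then Assumption 4 holds for all but finitely many $\lambda$.*

Call two models *observationally equivalent* if they give the same law to $(Y_t,M_t)_{t\ge0}$. Their sizes, error laws and initial laws may differ. Stationarity is allowed, but not required.

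**Theorem 1 (Identifiability of the Graph).** *Suppose two observationally equivalent models satisfy Assumptions 1–4. Then $n=n'$ and, after relabeling the hidden nodes, their graphs coincide. Further, $a_j^\pm=a_j'^\pm$, and there are positive numbers $\kappa_0=1,\kappa_1,\dots,\kappa_n$ such that*

$$\kappa_j\,b_j^\pm w_{jk}=b_j'^\pm w'_{jk}\,\kappa_k,\qquad w_{0k}=w'_{0k}\kappa_k\qquad(j\ge1,\ k\ge0).$$

**Theorem 2 (Identifiability of the Model).** *Suppose two observationally equivalent models satisfy Assumptions 1–5. Then $n=n'$, $\sigma=\sigma'$ and, after relabeling the hidden nodes,*

$$W=W',\qquad a_i(\cdot)=a_i'(\cdot),\qquad b_i(\cdot)=b_i'(\cdot)\qquad\text{for all }i.$$

**Remark 1.** When both weight matrices are row-normalized adjacency matrices, Theorem 1 already gives $W=W'$. That theorem covers, for example, logistic transition functions.

**Remark 2.** Take any $k$-regular graph $\mathcal G$ on the hidden nodes, join node $0$ to all of them, and normalize the rows of the adjacency matrix. Give all nodes the same functions $a,b$ and the same error law. If $a$ and $b$ are constants, then

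$$M_{t+1}=\Big(a+\frac{bk}{k+1}\Big)M_t+\frac{b}{k+1}Y_t+\frac1n\sum_{j\ge1}\epsilon_{j,t+1},$$

so the stationary law of the two series does not depend on $\mathcal G$. If $a,b$ are arbitrary, but the hidden nodes have no errors and start at a common value, they stay equal under every input, and $\mathcal G$ is again invisible. With errors present, and with $a,b$ satisfying Assumptions 3 and 4, Theorem 1 recovers $\mathcal G$ up to isomorphism.

## 3. Estimation of the FCNAR Model from Two Series

Let $\Theta$ be a family of models satisfying Assumptions 1–5, with $\sigma$ bounded and $\sup|a_i|+\sup|b_i|\le\rho<1$ for all $i$. Suppose $\Theta$ is compact, where convergence means that $n$ is eventually constant, $W$ converges, the functions converge uniformly and the error laws converge weakly. Each model in $\Theta$ has a unique stationary law (Section S.5).

Choose continuous functions $\varphi_1,\varphi_2,\dots$ of finitely many observations $(Y_t,M_t)$, bounded by one, whose expectations determine the law of the two series. Sines and cosines of rational linear combinations will do. Let $\bar\varphi_{k,T}$ be the time average of $\varphi_k$ in a sample of length $T$, set to zero if the sample is too short. Define

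$$\hat\theta_T\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_k2^{-k}\big|\bar\varphi_{k,T}-\mathbb E_\theta\varphi_k\big|.$$

**Theorem 3 (Strong Consistency).** *Suppose the data come from the stationary version of $\theta_0\in\Theta$. Then, almost surely, every limit point of $\hat\theta_T$ has the same size, weight matrix and coefficient functions as $\theta_0$, up to relabeling the hidden nodes.*

## 4. Concluding Remarks

Under Assumptions 1–5, the two series used to fit one node of an FCNAR model determine the entire network and the coefficient functions of all its nodes. The identification holds among models satisfying these assumptions. We do not treat longer lags, exogenous thresholds, directed graphs, network effects that change sign or have equal limits, or the observation of $Y_t$ alone. The proofs use large excursions of the process and give no rate for Theorem 3; recovering distant nodes may require very long samples.

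## Supplementary Material

We first turn the observed law into experiments with large inputs. These produce a random hidden state of full dimension, which the outputs reveal up to finitely many possibilities. Jumps of the outputs then identify the graph, and placing one node at a time between its thresholds identifies the functions.

Several ingredients have precedents. Lemma 1 is a form of the g-formula of Robins (1986). Reading the size of a network from a rank appears in Haehne et al. (2019), and locating units from the boundaries of linear regions appears in Rolnick and Kording (2020). The Fourier argument in Lemma 5 follows Schennach (2007).

### S.1 Experiments

In an *experiment*, the hidden nodes start from $Z_1$, renamed $Z_0$, and follow (1.1). The value of node $0$ is set to $Y_t=\psi_t(M_0,\dots,M_{t-1})$, for continuous functions $\psi_t$ of our choice. We call $Y_t$ the input and $M_t$ the output.

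**Lemma 1.** *Observationally equivalent models have the same $a_0$, $b_0$ and $\sigma$, and the same output law in every experiment of finite length.*

*Proof.* We use the original time scale. The pair $(Y_1,M_1)$ has a positive density. Hence, the conditional law of $Y_2$ given this pair determines the continuous function $F(y,m)=a_0(y)y+b_0(y)m$ and the density $p$ of $\epsilon_{0,t}$. This gives the first claim.

Let $q_\delta$ be the $N(0,\delta^2)$ density, and let $\Psi_t$ be the input prescribed at time $t$ by the earlier outputs. Reweight the law of the process by

$$\prod_{t=1}^T\frac{q_\delta(Y_t-\Psi_t)}{p\big(Y_t-F(Y_{t-1},M_{t-1})\big)},$$

which is the same function of the observations in both models. Under the new law, $\mathbb X_0$ and the hidden errors keep their distribution, and the variables $Y_t-\Psi_t$ are independent $N(0,\delta^2)$, independent of them. Let $\delta\to0$ and use continuity. ∎

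### S.2 Auxiliary Results on the Skeleton

The *skeleton* of a model is the deterministic system

$$z_{t+1}=H_{s_t}z_t+g_{s_t}y_t,\qquad s_t=\operatorname{sign}(z_t),$$

with output $c^Tz_t$. Put $m_{j,t}:=w_{j0}y_t+\sum_{k\ge1}w_{jk}z_{k,t}$. All horizons are finite, and are taken as long as needed.

A *site* is a pair $(j,t)$ with $j\ge1$ and $t\ge0$. A trajectory is *regular* if no $z_{j,t}$ vanishes. A *pattern* assigns a sign to each site. Running the recursion with a prescribed pattern makes every $z_{j,t}$ a linear function of $(z_0,y_0,y_1,\dots)$.

The *slice* of $(j,t)$ is $t-\ell_j$, and its *echo time* is $t+\ell_j$. Since influence travels along one edge per step:

- $z_{j,t}$ depends only on $z_0$, the inputs up to time $t-\ell_j$, and the signs in earlier slices;
- the sign of a site affects only sites with later echo times, and it affects no output before its own echo time.

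A *cell of level* $\tau\ge0$ is an open set of vectors $(z_0,y_0,\dots,y_{\tau-1})$ on which every site of slice less than $\tau$ has a constant nonzero sign. An *extension* of a cell is a cell of equal or higher level that projects into it.

**Lemma 2.** *For any pattern, any times $t_1<\dots<t_p<u$ and any hidden nodes $j_1,\dots,j_p$, the functions $z_{j_1,t_1},\dots,z_{j_p,t_p},z_{1,u},\dots,z_{n,u}$ are linearly independent.*

*Proof.* The matrices $H_s$ are invertible, so we may use $z_u$ and the inputs as coordinates. When $z_u=0$, the vector $z_t$ is a function of $y_t,\dots,y_{u-1}$. The coefficient of $y_t$ is $-H_{s_t}^{-1}g_{s_t}$, which has no zero entry. Hence, the system is triangular. ∎

In particular, no site vanishes identically, so every open set contains a cell.

**Lemma 3.** *Fix a cell of level $\tau$ and a hidden node $j$, and let $t=\tau+\ell_j$.*

*(a) We have $z_{j,t}=\gamma_j(y_\tau-\vartheta_j)$, where $\gamma_j>0$ and $\vartheta_1,\dots,\vartheta_n$ are distinct linear functions on the cell. We call $\{y_\tau=\vartheta_j\}$ the wall of $j$.*

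*(b) At almost every point of this wall, later inputs included, no other site vanishes, whichever sign is given to $(j,t)$. Near such a point, the linear functions giving the outputs on the two sides agree before time $t+\ell_j$. At time $t+\ell_j$ they differ by*

$$h\big\{(a_j^+-a_j^-)z_{j,t}+(b_j^+-b_j^-)m_{j,t}\big\},\qquad h>0, \tag{S.1}$$

*which is nonzero at the point.*

*Proof.* The input $y_\tau$ reaches $(j,t)$ only along shortest paths, each of which contributes a positive product. The $\vartheta_j$ are distinct by Lemma 2. This proves (a).

For each of the finitely many patterns compatible with the cell, Lemma 2 shows that any other site vanishes only on a proper subspace of the wall. Remove these subspaces. Near a remaining point, the signs are constant on either side, and the two patterns agree at all other sites with echo time at most $t+\ell_j$. The braces in (S.1) give the difference in $z_{j,t+1}$. It reaches the output at time $t+\ell_j$ along shortest paths, so $h>0$. On the wall, $z_{j,t}=0$ and $m_{j,t}=z_{j,t+1}/b_j^\pm\ne0$. ∎

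**Lemma 4.** *Let $T_0=3n^2$. For every open $O\subset\mathbb R^n$, there is a cell of level $T_0$, with $z_0\in O$, whose pattern makes the affine map $z_0\mapsto(c^Tz_t)_{t\le T_0}$ injective.*

*Proof.* Take a cell of level $\tau_0$ and a vector $v_0\ne0$. Along each regular continuation, let $v_{t+1}=H_{s_t}v_t$. We claim that $c^Tv_t\ne0$ for some continuation and some $t\le\tau_0+3n$. The lemma follows, since the claim lets us shrink the kernel of the linear part of the map every $3n$ steps.

Suppose the claim fails, and put $\Delta=H_+-H_-$. Fix an extension of level $\tau\in[\tau_0,\tau_0+n)$. We show by induction on $\ell_j$ that

$$(\Delta v_{\tau+\ell_j})_j=0\quad\text{for all }y_\tau\text{ off the walls.} \tag{S.2}$$

The left side involves $v$ at $j$ and at its neighbors. The entries in layers $\ell_j$ and $\ell_j+1$ lie in slices at most $\tau$, so they do not depend on $y_\tau$. The entries in layer $\ell_j-1$ lie in slice $\tau+1$. They involve the signs of slice $\tau$ only at nodes nearer to $0$ than $j$, and by (S.2) for those nodes, these signs make no difference.

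Hence, the left side of (S.2) does not depend on $y_\tau$, and we may evaluate it next to the wall of $j$. Differentiating (S.1) in the direction $v_0$ shows that the values of $c^Tv_{\tau+2\ell_j}$ on the two sides differ by $h(\Delta v_{\tau+\ell_j})_j$. Both values are zero, which proves (S.2).

All sites at time $\tau_0+n$ have slices in $[\tau_0,\tau_0+n)$. Thus $\Delta v_{\tau_0+n}=0$, which is impossible because $\Delta$ and all $H_s$ are invertible. ∎

An *isomorphism* between two skeletons is a map $P$ of the form $(Pz)_{\pi(j)}=\kappa_jz_j$, with $\pi$ a permutation and $\kappa_j>0$, such that

$$PH_\pm=H'_\pm P,\qquad Pg_\pm=g'_\pm,\qquad c'^TP=c^T.$$

It maps trajectories to trajectories. States of two skeletons are *indistinguishable* if they give the same outputs for all inputs under which both trajectories are regular. This property is preserved along regular trajectories.

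**Proposition 2.** *Consider two skeletons of the same dimension. Suppose $z$ and $Lz$ are indistinguishable for all $z$ in an open set $O$, where $L$ is an affine bijection. Then there are an isomorphism $P$, a time $T$, and an open set of $(z_0,y_0,\dots,y_{T-1})\in O\times\mathbb R^T$ on which the trajectories from $z_0$ and $Lz_0$ are regular and satisfy $z'_T=Pz_T$.*

*Proof.* Cells now refer to both trajectories. The sites of the second are affine functions, to which Lemmas 2 and 3 apply in the same way.

*Step 1: matching the walls.* Take a cell of level $\tau$. Across the wall of $j$, the outputs first jump at time $\tau+2\ell_j$. If $\vartheta_j$ differed from every $\vartheta'_k$, the second trajectory would be regular at almost every point of this wall, and its outputs would not jump. So $\vartheta_j=\vartheta'_k$ for a unique $k$, and the time of the first jump gives $\ell'_k=\ell_j$. Hence, there are a unique layer-preserving permutation $\pi$ and numbers $\kappa_j>0$ with

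$$z'_{\pi(j),\tau+\ell_j}=\kappa_j\,z_{j,\tau+\ell_j}. \tag{S.3}$$

So far, $\pi$ and $\kappa$ may depend on the cell. We prove by induction on $\ell$ that there is a cell on all of whose extensions $\pi$ and $\kappa$ have the same restriction to layers $1,\dots,\ell$. Let $\Omega_0$ be such a cell for $\ell-1$, of level at least one.

*Step 2: $\pi$ is constant on layer $\ell$.* Let $\Omega$ extend $\Omega_0$ and have level $\tau$. Let $\pi$ be its permutation, and put $t=\tau+\ell$. At time $t$, layers $\ell+1$, $\ell$ and $\ell-1$ lie in slices $\tau-1$, $\tau$ and $\tau+1$. By (S.3) and the induction hypothesis, $z'_t$ is obtained from $z_t$ on these layers by a relabeling and rescaling that do not depend on $y_\tau,y_{\tau+1},\dots$. Layer $0$ carries $y_t$ in both systems. Thus, for $j$ in layer $\ell$,

$$z_{j,t+1}=r_j^\pm(y_t,z_t),\qquad z'_{\pi(j),t+1}=\tilde r_j^\pm(y_t,z_t),$$

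where $\pm$ is the sign of $z_{j,t}$, and the linear forms $r_j^\pm,\tilde r_j^\pm$ depend only on $\Omega$.

Take a cell of level $\tau+1$ next to the wall of $j$, on either side. By Step 1, $z'_{\pi(j),t+1}$ is proportional there to $z_{i,t+1}$, for some $i$ in layer $\ell$. On the wall, equality of the jumps (S.1) makes $m'_{\pi(j),t}$ proportional to $m_{j,t}$, and hence $z'_{\pi(j),t+1}$ proportional to $z_{j,t+1}$. So $z_{j,t}$, $z_{j,t+1}$ and $z_{i,t+1}$ are linearly dependent, and Lemma 2 forces $i=j$.

Since $(y_t,z_t)$ ranges over an open set, the forms $\tilde r_j^\pm$ and $r_j^\pm$ are proportional. This holds for both signs and all $j$ in layer $\ell$. Hence, *every* extension of $\Omega$ to level $\tau+1$ has the same permutation on layer $\ell$ as $\Omega$. By iteration, this permutation is common to all extensions of $\Omega_0$.

*Step 3: $\kappa$ is constant on layer $\ell$.* If $\ell=1$, the identity $c^Tz_t=c'^Tz'_t$ gives $\kappa_j=w_{0j}/w'_{0\pi(j)}$. If $\ell>1$, choose a neighbor $i$ of $j$ in layer $\ell-1$, and take $y_{\tau+1}$ so large that $z_{i,t}>0$. Comparing the coefficients of $z_{j,t}$ in $z'_{\pi(i),t+1}=\kappa_iz_{i,t+1}$ gives

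$$b'^+_{\pi(i)}w'_{\pi(i)\pi(j)}\kappa_j=\kappa_ib_i^+w_{ij}>0,$$

which fixes $\kappa_j$. This completes the induction.

We now have a fixed $P$ such that $z'_t=Pz_t$ for all large $t$, along all regular continuations of some cell. By Lemma 3(a), each late site takes both signs on open sets of continuations. Comparing the two recursions row by row shows that $P$ is an isomorphism. ∎

### S.3 Proof of Theorem 1

Theorem 1 asserts that the two skeletons are isomorphic. It follows from the next result, which is also needed for Theorem 2.

**Proposition 3.** *Under the hypotheses of Theorem 1, $n=n'$. Further, there are an experiment with deterministic inputs $Ry_t$, an open set $O\subset\mathbb R^n$, and nonempty finite sets $\mathcal P,\mathcal P'$ of isomorphisms, from the first skeleton to itself and to the second, with the following property.*

*For every open $O_*\subset O$, there are events $E_R$, defined by the outputs, whose indicators converge almost surely in each model, as $R\to\infty$, to that of an event $E$ of positive probability. On $E$, the final hidden state divided by $R$ converges to $Pz$, for a random $z\in O_*$ and a random $P$ in $\mathcal P$ (first model) or $\mathcal P'$ (second model).*

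*Proof. Step 1: a random state of full dimension.* Let $D$ be the largest distance from $0$ in either graph, and apply inputs $Ry_0,\dots,Ry_{D-1}$. The variables $\xi_j:=b_j(Z_{j,\ell_j-1})$ do not depend on the inputs. Each $Z_{j,\ell_j-1}$ contains its own fresh error, so these $n$ variables have a positive joint density. Hence, the support of $\xi$ is the nondegenerate box $\mathcal B=\prod_j[\inf b_j,\sup b_j]$.

Define $z_{j,t}=0$ for $t<\ell_j$, put $z_{j,\ell_j}=\xi_jm_{j,\ell_j-1}$, and let node $j$ follow the skeleton afterwards. As in Lemma 3(a), the sites of slice $\tau\ge0$ increase in $y_\tau$, with slopes bounded away from zero on $\mathcal B$. Choose $y_0,\dots,y_{D-1}$ successively so large that slices $0,\dots,D-1$ are positive for all $\xi$, in both models. Then $Z_D/R\to z_D$.

The continuous map $\xi\mapsto z_D$ is injective. Indeed, $z_t$ is supported on layers $1,\dots,t$, and the corresponding principal submatrix of $H_+$ is invertible. So $z_{t+1}$ determines $z_t$, and the trajectory determines $\xi_j=z_{j,\ell_j}/m_{j,\ell_j-1}$. By invariance of domain, the law $\mu$ of $z_D$ has a compact support $\mathcal K$ with nonempty interior. The same holds in the second model. We now reset time $D$ to $0$.

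*Step 2: the size of the network.* Call a further input $y\in\mathbb R^T$ *good* if, almost surely under $\mu$ and $\mu'$, no site of slice less than $T$ vanishes. The empty input is good by Step 1. By Lemma 3(a) and Fubini's theorem, almost every continuation of a good input is good.

For good $y$, the vector $(M_0,\dots,M_T)/R$ converges almost surely to the skeleton output. By Lemma 1, the limit has the same support $\Sigma(y)$ in both models. For each pattern $s$, the initial states with that pattern form a convex set $C_s$, open or empty, on which the output is given by an affine map. Call the image of $\mathcal K\cap C_s$ a *piece*. In either model, $\Sigma(y)$ is the closure of the union of the pieces.

Apply Lemma 4 to the interior of $\mathcal K$. For some good $y$, the set $\Sigma(y)$ contains an open part of an $n$-dimensional plane. It also lies in finitely many planes of dimension at most $n'$. So $n\le n'$, and $n=n'$ by symmetry.

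*Step 3: minimal ambiguity.* Call $o\in\Sigma(y)$ *clean* if there are an open neighborhood $\mathcal U$ of $o$ and an $n$-dimensional plane $\Pi$ such that every piece of either model does one of two things:

- it misses $\mathcal U$; or
- it comes from an injective map and meets $\mathcal U$ exactly in $\Pi\cap\mathcal U$.

Pieces of the second kind are called *branches*. Each model has at least one.

Clean points are dense in the relative interior of any piece that comes from an injective map. To see this, remove from its plane $\Pi$ the intersections with the other planes, and the relative boundaries of the pieces lying in $\Pi$. These are finitely many closed nowhere dense sets.

Among all horizons, good inputs and clean points, choose one with the fewest branches, counting both models. On each branch, the final state is an affine bijective function of $o\in\Pi\cap\mathcal U$. We claim that, for each such $o$, these final states are mutually indistinguishable.

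Otherwise, two branches $i$ and $k$ have regular continuations with different outputs. This persists on an open set of pairs $(o,\tilde y)$, where $\tilde y$ is the further input. Shrink this set so that all branches have constant regular patterns, and fix $\tilde y$ such that $(y,\tilde y)$ is good. The continuation of branch $i$ is again an injective piece, so it has a clean point lying over one of these $o$. Truncation maps the branches at that point injectively to the old branches, because an initial state determines its pattern. It misses branch $k$. This contradicts minimality.

*Step 4: conclusion.* Fix a reference branch in the first model. Apply Proposition 2 to it and to each other branch in turn. Each time, fix the additional inputs and shrink the open set of $o$ so that all branches keep constant regular patterns. At the end, the state on every branch is $Pz$, where $P$ is an isomorphism and $z$ is the reference state. The state $z$ ranges over an open set $O$.

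Given $O_*$, choose a small open ball in $\mathcal U$, centered on $\Pi$, whose points in $\Pi$ all lead to reference states in $O_*$. Choose its radius so that its boundary has probability zero under the limit law. Let $E_R$ be the event that $(M_0,\dots,M_T)/R$ lies in this ball. ∎

### S.4 Proof of Theorem 2

For $P\in\mathcal P\cup\mathcal P'$, call the process $P^{-1}Z_t$, in the corresponding model, a *version*. Every version has the skeleton and the output vector $c$ of the first model, and can be written with its weights $W$. For $P\in\mathcal P'$, node $j$ has own-lag term, network effect and error variance

$$f_j^P(x)=a'_{\pi(j)}(\kappa_jx)\,x,\qquad b_j^P(x)=\frac{b_j^+}{b'^+_{\pi(j)}}\,b'_{\pi(j)}(\kappa_jx),\qquad v_j^P=\frac{\sigma^2}{\kappa_j^2}.$$

For $P\in\mathcal P$, drop the primes. Enlarge $K$ so that it serves for all versions.

Suppose these triples agree at every node, for some $P\in\mathcal P$ and $P'\in\mathcal P'$. Then their scales $\kappa_j$ agree, so $P'P^{-1}$ is a permutation, and we relabel to make it the identity. It follows that $c=c'$ and $b_j^+w_j=b_j'^+w'_j$. Unit row sums give $W=W'$, and the functions agree as well. Together with Lemma 1, this is the assertion of the theorem.

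Hence, suppose that every pair $(P,P')$ differs at some node. We construct an experiment that distinguishes the two models.

A *block* is a finite segment of an experiment, indexed by $R$, together with a statistic $S$ of its outputs. It *leads from $z$ to $z^+$* if there are a neighborhood of $z$ and an affine map $\Lambda$, with $\Lambda z=z^+$, such that the following holds in every version. There are a *failure event* and a variable $S^\infty$, both functions of the errors occurring during the block. If the initial state divided by $R$ converges to a point $\tilde z$ of the neighborhood, and there is no failure, then the final state divided by $R$ converges to $\Lambda\tilde z$, and $S=S^\infty$ for all large $R$.

**Lemma 5.** *Suppose two versions differ at node $j$. There are $\delta,C,r_0>0$ with the following property. For all $r\ge r_0$ and every open $O\subset\mathbb R^n$, there is an open set $O^+$, each point of which is reached by a block from a point of $O$. In every version, this block has failure probability at most $Cr^{-4}$ and $\operatorname{Var}S^\infty\le C$. In the two given versions, the means of $S^\infty$ differ by at least $\delta/r$.*

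*Proof.* Write $f,b,v$ for the triple at node $j$, and start the block at time $0$.

*Step 1: a skeleton trajectory.* Extend the cell of Lemma 4 to level $\tau=T_0+1$, and put $t=\tau+\ell_j$. Take a point of the wall of $j$, and a neighborhood of it in which the other sites of slice $\tau$ keep nonzero signs. We consider three options.

- In option $0$, put $u=t$.
- In option $\pm$, restrict to the side $\pm z_{j,t}>0$ and put $u=t+1$. Choose a point of the wall of $j$ in slice $\tau+1$, and a neighborhood, in the same way.

In each option, use the inputs at times $u-\ell_j$ and $u-\ell_j+1$ to impose

$$z_{j,u}=m_{j,u}=0,\qquad\text{equivalently}\qquad z_{j,u}=z_{j,u+1}=0. \tag{S.4}$$

Give the sign $+$ to both sites. If $j$ has a single neighbor $k$, and $k$ is hidden, then $z_{k,u}=0$ too, and we give it the sign $+$.

No other site vanishes identically under (S.4). At times other than $u$ this follows from Lemma 2, and at time $u$ it holds because $(y_u,z_u)$ are independent linear functions. Lemma 2 also shows that the map to $z_{u+2}$ remains onto under (S.4). Hence, we can fix all signs up to time $u+2$ while $z_{u+2}$ ranges over an open set. Apply Lemma 4 again from that set. The final states form an open set $O^+$. For $z^+\in O^+$, fix such a trajectory from some $z\in O$ to $z^+$.

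*Step 2: the experiment.* Estimate $Z_0$ from $M_0,\dots,M_{T_0}$ by least squares, using the injective map of Lemma 4. Propagate the estimate by the noise-free recursion with the chosen pattern. Fix $x\in\mathbb R$. Choose the two special inputs so that, at time $u$, the predicted value of node $j$ is $x$ and its predicted network average is $r$. These inputs are affine functions of $M_0,\dots,M_{T_0}$. All other inputs are $R$ times those of the skeleton trajectory.

If $Z_0/R$ converges to a point near $z$, the limiting trajectory depends affinely on that point, satisfies (S.4), and has the chosen pattern. By Assumption 5, the recursion is exactly linear, for large $R$, at every site with a nonzero limit. So the value of node $j$ and its network average at time $u$ are

$$U=x+\zeta_1\qquad\text{and}\qquad r+\zeta_2,$$

where $\zeta_1,\zeta_2$ are fixed linear combinations of the errors at times $1,\dots,u$. Thus

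$$Z_{j,u+1}=f(U)+b(U)(r+\zeta_2)+\epsilon_{j,u+1}.$$

Declare failure if this quantity, or $r+\zeta_2$, is at most $K$. Since $\inf b>0$, the probability of failure is $O(r^{-4})$. Without failure, the recursion is linear, with the chosen pattern, at every site except $(j,u)$.

The last $T_0+1$ outputs then give $Z_{u+2}$, and hence $Z_{u+1}$, up to linear combinations of later errors. Next, we recover $Z_u$, up to errors after time $u$, from $M_u$ and the coordinates of $Z_{u+1}$ other than the $j$-th. This is possible because replacing row $j$ of $H_s$ by $c^T$ gives a matrix with determinant $(c^TH_s^{-1})_j\det H_s\ne0$. Hence, the outputs provide

$$V_0=f(U)+b(U)(r+\zeta_2)+\eta_0,\qquad V_1=\zeta_1+\eta_1,\qquad V_2=\zeta_2+\eta_2,$$

where the $\eta_i$ are fixed linear combinations of errors after time $u$. In particular, they are centered and independent of $(\zeta_1,\zeta_2)$. Define

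$$J_0(x)=\mathbb E\,b(U),\qquad J_i(x)=\mathbb E[b(U)\zeta_i]\quad(i=1,2),\qquad J_3(x)=\mathbb Ef(U).$$

The statistics $V_0/r$, $V_0V_1/r$ and $V_0V_2/r$ have variances bounded in $r\ge1$. Their means are

$$J_0+\frac{J_3+J_2}{r},\qquad J_1+O(r^{-1}),\qquad J_2+O(r^{-1}). \tag{S.5}$$

*Step 3: the functions $J_i$ of the three options determine $(f,b,v)$.* Consider option $0$, and let $\chi$ be the characteristic function of $\zeta_1$. The distributional derivative $\partial b$ has compact support. Its Fourier transform $\beta$ is therefore entire, and $\beta(0)=b_j^+-b_j^-\ne0$.

The transforms of $\partial J_0$ and $\partial J_1$ are $\beta\chi$ and $-\mathrm i\beta\,\partial\chi$. Their ratio determines $\chi$ near zero. This determines $\beta$ near zero, hence everywhere, and so it determines $b$. Similarly, the transform of $\partial^2J_3$ is $\chi$ times the entire transform of $\partial^2f$. This determines $f$, since $f(x)=a_j^-x$ for $x\le-K$.

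For the variance, use $\int\{b(x+d)-b(x)\}\,dx=(b_j^+-b_j^-)d$ and $\mathbb E\zeta_i=0$. Fubini's theorem gives

$$\int J_i(x)\,dx=(b_j^+-b_j^-)\,\mathbb E\zeta_1\zeta_i,\qquad i=1,2.$$

So option $0$ determines $\operatorname{Var}\zeta_1$ and $\operatorname{Cov}(\zeta_1,\zeta_2)$. In option $\pm$, the role of $\zeta_1$ is played by $a_j^\pm\zeta_1+b_j^\pm\zeta_2+\epsilon_{j,t+1}$, with the $\zeta_i$ of option $0$, because the signs on which they depend are common to the three options. Hence, both numbers $(b_j^\pm)^2\operatorname{Var}\zeta_2+v$ are determined. As $(b_j^+)^2\neq(b_j^-)^2$, so is $v$.

*Step 4: choice of the statistic.* The two versions have different triples. By Step 3, some $J_i(x)$ differs between them, in some option and at some $x$. By (S.5), one of the three statistics then has means differing by at least $\delta/r$ for all large $r$.

In each version, the laws of the $\zeta_i$ and $\eta_i$ depend only on the option and the pattern. The length of the block is bounded in terms of $n$, so there are finitely many cases. Fixing one $x$ for each case gives constants $\delta,C,r_0$ that do not depend on $O$. ∎

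We now complete the proof. Starting from the set $O$ of Proposition 3, apply Lemma 5 repeatedly, using $k=\lceil C_1r^2\rceil$ blocks for each pair $(P,P')\in\mathcal P\times\mathcal P'$. Choose a point of the last open set and trace it back through the blocks to a point of $O$. Let $O_*$ be a neighborhood of that point, so small that its successive images stay in the neighborhoods required by the blocks. Run the experiment of Proposition 3, followed by these blocks.

The variables $S^\infty$ of different blocks are independent. They are also independent of $E$ and of the random isomorphism in Proposition 3, which we call the true version.

For each pair, change the signs of its $k$ statistics so that their means are larger under $P$ than under $P'$. Declare $P$ the winner if their sum exceeds the midpoint of its two means, and $P'$ otherwise. By Chebyshev's inequality, apart from failures, the true version loses any given comparison involving it with probability at most

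$$\frac{kC}{(k\delta/2r)^2}\le\frac{4C}{C_1\delta^2}.$$

The probability that some block fails is $O(C_1r^{-2})$. Choose $C_1$, and then $r$, so large that with probability at least $3/4$ there is no failure and the true version wins all its comparisons.

Let $G_R$ be the event that some $P\in\mathcal P$ wins all its comparisons. By Lemma 1, $p_*=\mathbb P(E)>0$ is the same in both models. In the first model,

$$\liminf_{R\to\infty}\mathbb P(E_R\cap G_R)\ge\tfrac34p_*.$$

In the second model, $G_R$ cannot occur when the true version wins all its comparisons. So

$$\limsup_{R\to\infty}\mathbb P'(E_R\cap G_R)\le\tfrac14p_*.$$

The event $E_R\cap G_R$ is defined by the outputs of an experiment, so this contradicts Lemma 1. ∎

### S.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Assumption 4 requires finitely many rational functions of $\lambda$ to be nonzero, so it suffices that none vanishes identically. The principal minors and $\det(H_+-H_-)$ are nonzero at $\lambda=0$. Expand $H_s^{-1}$ in powers of $\lambda$. The coefficient of $\lambda^{\ell_j}$ in $(H_s^{-1}g_s)_j$ is $(-1)^{\ell_j-1}$ times a sum of positive terms, one for each shortest path between $0$ and $j$. The same holds for the coefficient of $\lambda^{\ell_j-1}$ in $(c^TH_s^{-1})_j$. ∎

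*Proof of Theorem 3.* Started at zero, the chain satisfies $\max_i\mathbb E|X_{i,t}|\le\sigma/(1-\rho)$. It is a Feller chain, so it has a stationary law obeying the same bound. Its transition density is positive, so this law is unique and ergodic.

If $\theta_k\to\theta$, the stationary laws are tight, and every limit is stationary for $\theta$. Hence, $\theta\mapsto\mathbb E_\theta\varphi_k$ is continuous for each $k$. By the ergodic theorem, the criterion converges almost surely, uniformly on $\Theta$, to $\sum_k2^{-k}|\mathbb E_{\theta_0}\varphi_k-\mathbb E_\theta\varphi_k|$. Every limit point of $\hat\theta_T$ is a zero of this function, and so is observationally equivalent to $\theta_0$. Apply Theorem 2. ∎
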